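# Large-Array Limits of Non-Adaptive Hybrid MIMO Training for Random Off-Grid Paths, and Pilot Beams With Which OMP Approaches Them

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the smallest normalized mean square error (NMSE) that any non-adaptive pilot design and any estimator can achieve on a millimeter-wave channel. The channel has $L$ off-grid paths with independent uniform spatial frequencies. The pilot-to-noise ratio (PNR) $\rho$ is fixed, the two arrays have comparable sizes, and $N=N_{\rm T}N_{\rm R}\to\infty$ with $(\ln N)^{1+c}\le L\le N^{1-c}$. Suppose that $\mu L\ln(N/L)$ beam pairs are measured. For gains of equal magnitude, we prove that the optimal NMSE converges to $(1-\mu\ln(1+\rho))_+$. For Rayleigh gains, it asymptotically lies between $1-\mu\ln(1+3\rho)$ and $\max\{1-\mu\ln(1+\rho/3),\mu/8\}$, and we determine it exactly in the subsequent limits of high and low PNR. The upper bounds are achieved by orthogonal matching pursuit (OMP) with normalized columns, run on pairs of angular sectors. The training has Kronecker form and uses two radio-frequency (RF) chains per beam, and its transmit power varies with angle. Finally, when $L=o(\ln N)$, every Kronecker design with $\mathcal O(L\ln N)$ beam pairs has NMSE tending to one at fixed PNR.**

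***Index Terms*— Channel estimation, hybrid beamforming, orthogonal matching pursuit, pilot design, pilot overhead.**

## I. Introduction

A hybrid millimeter-wave (mm-wave) transceiver observes its channel only through pairs of transmit and receive beams. The number of pairs that must be measured is the main cost of channel estimation. Since the channel has few paths, this number can be much smaller than the number $N=N_{\rm T}N_{\rm R}$ of channel entries.

Lee, Gil, and Lee [1] proposed an open-loop scheme in which every transmit beam is measured through every receive beam. The channel is estimated by OMP on a fine angle grid, and the beams are designed by minimizing total coherence. They quote an overhead of order $L\ln N$ from compressed sensing and report large gaps between their error bounds and their simulations. Their work leaves three questions open. How many pilots does a given accuracy require? Which beams are best? How much is lost by using OMP and Kronecker training?

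Existing theory answers related questions. The analyses of OMP in [2], [3] concern unstructured random matrices and exactly sparse vectors. Off-grid recovery by convex programming is treated in [4]. For Kronecker training, recovering *every* sparse channel requires order $L^2\ln(N_{\rm T}/L)\ln(N_{\rm R}/L)$ measurements [5], although well-spread supports need fewer [6]. For binary vectors and i.i.d. Gaussian matrices, optimal estimation has an all-or-nothing threshold governed by the Gaussian channel capacity [7]. For unequal gains, converses based on rate-distortion and genie arguments appear in [8], [9]. Counting information alone leaves open the possibility of saving pilots by locating only the strongest paths.

This paper treats all non-adaptive designs in the large-array limit, for independent uniform spatial frequencies and fixed PNR. Its contributions are as follows.

- We prove a lower bound on the NMSE for every design and estimator. Its main ingredient is an identity for Rayleigh gains. The identity implies that, at high PNR, a design has no leading-order advantage from favoring the strong paths.
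- We find the limiting NMSE of OMP for a family of Kronecker designs, when the arrays have comparable sizes and $(\ln N)^{1+c}\le L\le N^{1-c}$. The paths are off the grid, and the coherence of the dictionary tends to one.
- We choose designs in this family that meet the lower bound. The match is exact at every PNR for gains of equal magnitude. For Rayleigh gains it is exact in the limits of high and low PNR. A gap remains at intermediate PNR.
- We show that the overhead $\mathcal O(L\ln N)$ is unattainable by Kronecker training when $L=o(\ln N)$.

The exponential power profile in our design is borrowed from sparse superposition codes, where Joseph and Barron [10] used it to approach capacity by successive decoding; see also [11]. Those analyses use independent Gaussian columns. Here the columns are strongly dependent rank-one matrices, and a different argument is needed.

Section II gives the model, and Section III describes the training and the estimator. Section IV bounds the NMSE. Section V chooses the beam patterns and states the main result, Theorem 4. Section VI concludes.

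*Notations:* For matrices, $\langle\mathbf A,\mathbf B\rangle={\rm Tr}(\mathbf A^H\mathbf B)$, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. We write $\mathbb E[X;\mathcal A]=\mathbb E[X1_{\mathcal A}]$ and $x_+=\max(x,0)$. Information is measured in nats. The constant $C$ may depend on the fixed parameters and may change between lines.

## II. System Model

### A. Signal Model

The receiver observes

$$y_t=\sqrt\rho\,\mathbf w_t^H\mathbf H\mathbf f_t+z_t,\qquad t=1,\dots,M,\tag{1}$$

where the beams have unit norm and the $z_t$ are i.i.d. $\mathcal{CN}(0,1)$. A design is *non-adaptive* if all beams, at both ends, are chosen independently of the channel and the noise. The receiver knows the beams.

Model (1) covers several receive beams in one slot, because orthonormalizing them loses no information. Any beam can be realized with two RF chains, as a multiple of a sum of two constant-modulus vectors [13].

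In *Kronecker training*, which is the form used in [1], all pairs of $M_{\rm T}$ transmit and $M_{\rm R}$ receive beams are measured:

$$\mathbf Y=\sqrt\rho\,\mathbf W^H\mathbf H\mathbf F+\mathbf Z,\qquad M=M_{\rm T}M_{\rm R}.$$

### B. Channel Model

Let $\mathbf a_{\rm R}(\phi)=N_{\rm R}^{-1/2}(e^{-2\pi\mathrm i k\phi})_{k=0}^{N_{\rm R}-1}$, and define $\mathbf a_{\rm T}(\psi)$ similarly. For $\theta=(\phi,\psi)\in(\mathbb R/\mathbb Z)^2$, put $\mathbf a(\theta)=\mathbf a_{\rm R}(\phi)\mathbf a_{\rm T}(\psi)^H$. The channel is

$$\mathbf H=\sqrt{N/L}\;\mathbf h,\qquad \mathbf h=\sum_{l=1}^L\alpha_l\,\mathbf a(\theta_l).\tag{2}$$

The $\theta_l$ are independent and uniform. Thus the cosines of the angles are uniform, as they are in the angle grid of [1].

The gains are i.i.d. and independent of the frequencies. Write $g_l=|\alpha_l|^2$. We consider *equal-magnitude gains*, which are uniform on the unit circle, and *Rayleigh gains*, which are $\mathcal{CN}(0,1)$. In both cases, $\mathbb E\|\mathbf H\|^2=N$ and $\mathbb E|\mathbf w^H\mathbf H\mathbf f|^2=1$ for all unit beams.

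A *beamwidth* is $1/N_{\rm R}$ in $\phi$ and $1/N_{\rm T}$ in $\psi$. The *offset* $\delta$ between $\theta$ and $\theta'$ is the larger of their two coordinate distances, measured in beamwidths. The Dirichlet kernel $k(\theta,\theta')=\langle\mathbf a(\theta),\mathbf a(\theta')\rangle$ satisfies

$$\delta^2/C\le1-|k|\le C\delta^2\quad(\delta\le1),\qquad |k|\le1/2\quad(\delta>1).\tag{3}$$

### C. Performance Measure

Set $n=\ln(N/L)$. We fix $\mu,\rho>0$, allow $M\le\mu Ln$ measurements, and let $N\to\infty$. The fraction of channel energy learned by a scheme is

$$V=1-{\rm NMSE}=1-\mathbb E\|\mathbf H-\hat{\mathbf H}\|^2/N.$$

Let $V^\star$ be its supremum over all non-adaptive designs and all estimators. We use the following assumptions, with a fixed $c>0$.

- (A1) $L\le N^{1-c}$.
- (A2) $N_{\rm T}/N_{\rm R}$ is bounded above and away from zero.
- (A3) $L\ge(\ln N)^{1+c}$.

## III. Proposed Training and Channel Estimation

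This section assumes (A1)–(A3).

### A. Training Beams

A *power profile* is a function $p$ on $[0,1]$ with the following properties. For some $s\in(0,1]$, it is positive and Lipschitz on $[0,s]$ and zero elsewhere. Its integral is $\mu\rho$. Finally, if $U$ is uniform on $[0,1]$ and $g$ is an independent copy of $g_1$, then

$$X=p(U)g$$

has a bounded density on $(0,\infty)$. The energy received from a path will be distributed approximately as $nX$.

Put $\gamma=\min(c/2,1/100)$ and

$$B=\left\lfloor\sqrt{L/n^{1+\gamma}}\right\rfloor,\qquad L_0=L/B^2,\qquad m=\left\lfloor\sqrt{\mu L_0n}\right\rfloor.\tag{4}$$

Then $L_0\sim n^{1+\gamma}$, and $m$ has order $n^{1+\gamma/2}$.

Divide each frequency circle into $B$ equal *sectors*, and each sector into $n$ equal *cells*. The sector widths are $K_{\rm R}=N_{\rm R}/B$ and $K_{\rm T}=N_{\rm T}/B$ beamwidths. Their product is $L_0e^n$, so both exceed $e^{n/3}$ for large $n$. Let $\boldsymbol\Pi_b$ and $\boldsymbol\Pi_{b,j}$ be the projections onto the DFT vectors with frequencies in sector $b$ and in its $j$-th cell, respectively.

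Draw independent matrices $\boldsymbol\Gamma_{\rm R}\in\mathbb C^{N_{\rm R}\times m}$ and $\boldsymbol\Gamma_{\rm T}\in\mathbb C^{N_{\rm T}\times m}$ with i.i.d. $\mathcal{CN}(0,1)$ entries. The receive beams $\mathbf W_b$ and the transmit beams $\mathbf F_{b'}$ are the normalized columns of

$$\boldsymbol\Pi_b\boldsymbol\Gamma_{\rm R}\qquad\text{and}\qquad\sum_{j=1}^n\sqrt{p(j/n)}\,\boldsymbol\Pi_{b',j}\boldsymbol\Gamma_{\rm T}.\tag{5}$$

All pairs are measured, so $M=(Bm)^2\le\mu Ln$. A transmit cell is *served* if $p(j/n)>0$. A pair of sectors $(b,b')$ is a *block*, and its $m\times m$ measurement matrix is denoted by $\mathbf Y_{bb'}$.

### B. Channel Estimation via OMP

The grid $\mathcal G$ of a block has spacing $1/n$ beamwidth in each coordinate. We keep only points whose transmit cell is served and whose coordinates are at least $\Delta=e^{n/6}$ beamwidths from all cell boundaries. Thus $|\mathcal G|\le n^Ce^n$. The normalized atoms are

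$$\mathbf q(\theta)=\mathbf W_b^H\mathbf a(\theta)\mathbf F_{b'}/\omega(\theta),\qquad \omega(\theta)=\|\mathbf W_b^H\mathbf a(\theta)\mathbf F_{b'}\|.$$

**Algorithm 1** OMP in one block, with threshold $x_0$

1. Set $\mathbf r=\mathbf Y_{bb'}/\sqrt n$.
2. Find $\theta\in\mathcal G$ with the largest *score* $|\langle\mathbf q(\theta),\mathbf r\rangle|$. If the score is less than $\sqrt{x_0}$, go to step 4.
3. Select $\theta$. Fit $\mathbf Y_{bb'}/\sqrt n$ by least squares on the selected atoms, with coefficients $c_\theta$. Let $\mathbf r$ be the residual and return to step 2.
4. Return $\boldsymbol\Pi_b\big(\sqrt{n/\rho}\sum_\theta c_\theta\mathbf a(\theta)/\omega(\theta)\big)\boldsymbol\Pi_{b'}$. If its squared norm exceeds $4N/B^2$, return zero instead.

The estimate $\hat{\mathbf H}$ is the sum of the block estimates. The iteration differs from that of [1] in the column normalization and the stopping rule. Each block takes at most $m^2$ iterations, so the running time is polynomial in $N$.

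## IV. Analysis of the Estimation Error

### A. Lower-Bound Analysis

Here we assume (A1) and consider an arbitrary non-adaptive design. By conditioning, we may take it to be deterministic. All $o(1)$ terms are uniform over designs. Write $\boldsymbol\alpha$ and $\boldsymbol\theta$ for the lists of gains and frequencies.

The first lemma shows that an estimator can learn the energy of a path only by nearly locating that path.

*Lemma 1: There is a set $\mathcal S=\mathcal S(\mathbf y,\boldsymbol\alpha)\subset(\mathbb R/\mathbb Z)^2$ such that every estimator satisfies*

$$V\le\mathbb E[g_1;\theta_1\in\mathcal S]+o(1).\tag{6}$$

*The measure of $\mathcal S$ is at most $n^3e^{-n}$. Its sections at fixed $\phi$ have measure at most $n^3L/N_{\rm T}$, and those at fixed $\psi$ have measure at most $n^3L/N_{\rm R}$.*

*Proof:* Let $\hat{\mathbf h}=\mathbb E[\mathbf h\mid\mathbf y,\boldsymbol\alpha]$ and $V'=\mathbb E\|\hat{\mathbf h}\|^2/L$. Then $V\le V'\le1$. Define

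$$\mathcal S_0=\{\theta:|\langle\hat{\mathbf h},\mathbf a(\theta)\rangle|>1/n\},\qquad\mathbf h_0=\sum_{l:\theta_l\in\mathcal S_0}\alpha_l\mathbf a(\theta_l).$$

Since $\mathbb E\|\hat{\mathbf h}\|^2=\mathbb E\langle\hat{\mathbf h},\mathbf h\rangle$,

$$LV'\le \mathbb E\big[\|\hat{\mathbf h}\|\,\|\mathbf h_0\|\big]+L/n\le\tfrac12LV'+\tfrac12\mathbb E\|\mathbf h_0\|^2+L/n.$$

The $L^1$ bound for the Dirichlet kernel gives $\mathbb E|k(\theta_1,\theta_2)|\le C(\ln N)^2/N$. Hence the cross terms in $\|\mathbf h_0\|^2$ have total expected magnitude at most $CL^2(\ln N)^2/N=o(L)$. This proves (6) for $\mathcal S_0$.

Let $\mathcal S=\mathcal S_0$ if $\|\hat{\mathbf h}\|^2\le nL$, and let $\mathcal S$ be empty otherwise. The second case has probability at most $1/n$, so (6) changes by $o(1)$. The measure bounds follow from Markov's inequality and Parseval's identity. For example, $\int|\langle\hat{\mathbf h},\mathbf a(\theta)\rangle|^2d\theta=\|\hat{\mathbf h}\|^2/N$. □

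For a fixed value of the gains, let $I_l(\boldsymbol\alpha)$ be the mutual information between $\theta_l$ and $\mathbf y$. Because (6) weights a path by its energy, we need a weighted information bound.

*Lemma 2: For both gain models,*

$$L\,\mathbb E I_1(\boldsymbol\alpha)\le M\ln(1+\rho).\tag{7}$$

*For Rayleigh gains, if $\mathbf s$ is the noiseless part of $\mathbf y$, then*

$$L\,\mathbb E[(g_1-1)I_1(\boldsymbol\alpha)]=\mathbb E\big\|\mathbf s-\mathbb E[\mathbf s\mid\mathbf y,\boldsymbol\alpha]\big\|^2\le\frac{M\rho}{1+\rho}.\tag{8}$$

*Proof:* Let $I(\boldsymbol\alpha)$ be the mutual information between $\boldsymbol\theta$ and $\mathbf y$ at fixed gains. Independence of the frequencies gives $\sum_lI_l\le I$. Since $\mathbb E\|\mathbf s\|^2=\rho M$, the Gaussian capacity bound gives (7).

For (8), we differentiate $F(\lambda)=\mathbb EI(\sqrt\lambda\,\boldsymbol\alpha)$ at $\lambda=1$ in two ways. The I-MMSE relation [12] states that the derivative in $\lambda$ of $I(\mathbf s;\sqrt\lambda\,\mathbf s+\mathbf z)$ is the minimum mean square error of $\mathbf s$, when $\mathbf z$ is standard complex Gaussian. Applied at each fixed $\boldsymbol\alpha$, it shows that $F'(1)$ is the middle expression in (8).

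On the other hand, $\sqrt\lambda\,\boldsymbol\alpha$ has density $(\pi\lambda)^{-L}e^{-\|\cdot\|^2/\lambda}$. Differentiating this density gives

$$F'(1)=\sum_l\mathbb E[(g_l-1)I(\boldsymbol\alpha)].$$

Both differentiations are justified because, for fixed system dimensions, the information and the mean square error are at most a constant times $\|\boldsymbol\alpha\|^2$.

By the chain rule, $I-I_l$ is the information about the other frequencies given $\theta_l$. Once $\theta_l$ is given, path $l$ can be subtracted from $\mathbf y$. Hence $I-I_l$ does not depend on $\alpha_l$, and $\mathbb E[(g_l-1)(I-I_l)]=0$. This proves the equality in (8). The inequality follows by using the estimator $\rho\mathbf y/(1+\rho)$. □

For Rayleigh gains, define

$$\chi(p)=\mathbb E[g;pg>1]=(1+1/p)e^{-1/p},\qquad\bar\chi(x)=\max_{0<s\le1}s\,\chi(x/s),$$

with $\chi(0)=0$. The function $\chi$ is first convex and then concave, so $\bar\chi$ is its least concave majorant.

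*Theorem 1: Under (A1), equal-magnitude gains satisfy*

$$\limsup V^\star\le\mu\ln(1+\rho),$$

*and Rayleigh gains satisfy*

$$\limsup V^\star\le\min\left\{\mu\ln(1+\rho)+\frac{\mu\rho}{1+\rho},\ \bar\chi(\mu\rho)\right\}.\tag{9}$$

*Proof:* Fix $\boldsymbol\alpha$. If $\theta_1$ and $\mathbf y$ were independent, the event $\theta_1\in\mathcal S$ would have probability at most $n^3e^{-n}$. Data processing for relative entropy therefore gives

$$(n-3\ln n)\Pr\{\theta_1\in\mathcal S\mid\boldsymbol\alpha\}\le I_1(\boldsymbol\alpha)+\ln2.\tag{10}$$

Multiply by $g_1$, take expectations, and apply Lemmas 1 and 2. This proves the equal-magnitude bound and the first bound in (9).

For the second bound, write the received energy of path 1 as $E=ng_1\tilde p(\theta_1)$. Then $\mathbb E\tilde p(\theta_1)=\rho M/(Ln)\le\mu\rho$. Let $Q$ be the law obtained by deleting this path from $\mathbf y$. Under $Q$, $\theta_1$ is independent of $(\mathbf y,\boldsymbol\alpha)$, so $Q\{\theta_1\in\mathcal S\}\le n^3e^{-n}$.

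Under the true law, given all path parameters, the log-likelihood ratio to $Q$ is Gaussian with mean $E$ and variance $2E$. Split according to whether it exceeds $(1-\epsilon/2)n$. This gives

$$\Pr\{\theta_1\in\mathcal S,\ E\le(1-\epsilon)n\}\le n^3e^{-\epsilon n/2}+\frac{8}{\epsilon^2n}.$$

By (6), the Cauchy–Schwarz inequality, and Jensen's inequality, $V\le\bar\chi(\mu\rho/(1-\epsilon))+o(1)$. Let $\epsilon\to0$. □

Kronecker training faces a further obstruction when there are very few paths.

*Theorem 2: Assume (A2) and $L=o(\ln N)$. For any fixed $\mu$ and $\rho$, every sequence of Kronecker designs and estimators has $\limsup V\le0$.*

*Proof:* By symmetry, suppose that $M_{\rm T}\le M_{\rm R}$. Then $M_{\rm T}\le\sqrt{\mu Ln}=o(n)$. Given all $\phi_l$ and the gains, the noiseless measurement lies in a known subspace of dimension at most $LM_{\rm T}$. Its mean energy is at most $\rho\mu Ln$. The capacity bound and the independence of the $\psi_l$ give

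$$I(\psi_1;\mathbf y\mid\boldsymbol\phi,\boldsymbol\alpha)\le M_{\rm T}\ln(1+\rho\mu n/M_{\rm T})=o(n).$$

Apply the argument for (10) to the section of $\mathcal S$ at $\phi_1$. Since $\ln(N_{\rm T}/(n^3L))\sim n/2$, we obtain $\Pr\{\theta_1\in\mathcal S\}\to0$. Lemma 1 completes the proof. □

### B. Upper-Bound Analysis

We now assume (A1)–(A3) and analyze Algorithm 1. Define

$$\sigma^2(x)=1+\frac1\mu\mathbb E[X;X\le x],\qquad x_*=\max\{x\ge0:x\le\sigma^2(x)\}.\tag{11}$$

The function $\sigma^2$ is continuous and nondecreasing, with values in $[1,1+\rho]$. It will bound the squared scores of false atoms after the paths of energy above $nx$ have been removed.

Fix a block. All estimates below are uniform over blocks. The symbol $\tilde{\mathcal O}$ hides factors $n^{o(1)}$. A quantity is *negligible* if it is smaller than every power of $1/n$.

A path is *active* if it lies in this block and its transmit cell $j$ is served. For such a path, set

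$$\beta_l=\alpha_l\sqrt{\frac{\rho m^2p(j/n)}{L_0n\bar p}},\qquad\bar p=\frac1n\sum_{j=1}^np(j/n),\qquad x_l=|\beta_l|^2.$$

Thus $x_l=(1+o(1))p(j/n)g_l$. From now on, $l$ ranges over active paths unless stated otherwise. Let $\mathcal N_l$ be the set of grid points with offset at most $n$ from $\theta_l$. A grid point outside all the $\mathcal N_l$ is *far*.

To describe small frequency errors, let $\mathbf a_{\rm R}^{(i)}$ be $\mathbf a_{\rm R}$ with its $k$-th entry multiplied by $(k/N_{\rm R})^i$, and define $\mathbf a_{\rm T}^{(j)}$ similarly. For $0\le i,j<J=\lceil\ln n\rceil$, put

$$\mathbf q_l^{ij}=\frac1m\boldsymbol\Gamma_{\rm R}^H\mathbf a_{\rm R}^{(i)}(\phi_l)\,\mathbf a_{\rm T}^{(j)}(\psi_l)^H\boldsymbol\Gamma_{\rm T},\qquad\mathbf q_l=\mathbf q_l^{00}.$$

Let $\mathbf G$ be the matrix with entries $\langle\mathbf q_l^{ij},\mathbf q_{l'}^{i'j'}\rangle1_{l\ne l'}$. The ideal residual at level $x$ is

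$$\mathbf R_x=\mathbf Y_{bb'}/\sqrt n-\sum_{l:x_l>x}\beta_l\mathbf q_l.$$

The following lemma contains all the probabilistic estimates. It is proved in the Appendix.

*Lemma 3: With probability tending to one, the following statements hold.*

*(i) The block contains at most $2L_0$ paths, active or not, and each has $g_l=\tilde{\mathcal O}(1)$. In both coordinates, they are at least $2\Delta$ beamwidths from each other and from the cell boundaries. Their sum differs negligibly from $\boldsymbol\Pi_b\mathbf h\boldsymbol\Pi_{b'}$. Every interval $\mathcal I\subset(0,\infty)$ contains at most $L_0(C|\mathcal I|+n^{-1/3})$ of the $x_l$.*

*(ii) For all $\theta\in\mathcal N_l$, $l'\ne l$, $i,j<J$, and $x\in[0,\infty]$,*

$$\begin{aligned}\langle\mathbf q(\theta),\mathbf q_l\rangle&=k(\theta,\theta_l)+\tilde{\mathcal O}(n^{-1/2}),\\ \langle\mathbf q(\theta),\mathbf q_{l'}^{ij}\rangle&=\tilde{\mathcal O}(1/m),\\ \langle\mathbf q(\theta),\mathbf R_x-\beta_l\mathbf q_l1_{x_l\le x}\rangle&=\tilde{\mathcal O}(n^{-1/2}).\end{aligned}$$

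*If $\theta$ has offset $\delta\le1$ from $\theta_l$, then $\mathbf q(\theta)-\mathbf q_l$ is, up to a negligible error, a combination of the $\mathbf q_l^{ij}$ whose coefficients have $\ell_1$ norm at most $C\delta+\tilde{\mathcal O}(n^{-1/2})$.*

*(iii) $\|\mathbf G\|_{\rm op}\le n^{-0.24}$.*

*(iv) For every far $\theta$, every $x\ge0$, all $i,j<J$, and every set $\mathcal A$ of active paths,*

$$|\langle\mathbf q(\theta),\mathbf R_x\rangle|\le\sigma(x)+o(1),\qquad\sum_{l\in\mathcal A}|\langle\mathbf q(\theta),\mathbf q_l^{ij}\rangle|=\tilde{\mathcal O}\big(n^{-\gamma/4}+|\mathcal A|/m\big).$$

The next lemma is deterministic. It therefore needs no independence between the residuals of OMP and its dictionary.

*Lemma 4: Fix $x_0>x_*$. On the event of Lemma 3 and for large $n$, Algorithm 1 selects one atom for each path in a set $T$, and no other atom. Paths in $T$ have $x_l\ge x_0-o(1)$, and the other active paths have $x_l\le x_0+o(1)$. Uniformly over $l\in T$, the selected atom has offset $\tilde{\mathcal O}(n^{-0.05})$ from $\theta_l$, and its final coefficient is $\beta_l+\tilde{\mathcal O}(n^{-0.05})$.*

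*Proof:* We use induction on the number $t$ of selections. Suppose that the first $t$ atoms have offsets $\delta_l\le1$ from distinct paths $l$. Denote these atoms by $\hat{\mathbf q}_l$.

For $\tau\le t$, let $T_\tau$, $c_l(\tau)$, and $\mathbf r_\tau$ be the selected paths, the coefficients, and the residual after $\tau$ selections. The part of the residual that belongs to path $l$ is

$$\mathbf o_l(\tau)=\beta_l\mathbf q_l-c_l(\tau)\hat{\mathbf q}_l1_{l\in T_\tau}.$$

We omit negligible errors, and we use $L_0/m\le Cn^{0.005}$ repeatedly.

*Step 1: Least squares.* Put $c_l^\circ=\beta_l\langle\hat{\mathbf q}_l,\mathbf q_l\rangle$. By (ii) and (iii), the Gram matrix of the selected atoms is within $Cn^{-0.24}$ of the identity in spectral norm. By (ii) with $x=\infty$, the right side of the normal equations has entries $c_l^\circ+\tilde{\mathcal O}(n^{-1/2})$. Hence $\|\mathbf c(\tau)-\mathbf c^\circ\|_2=\tilde{\mathcal O}(\sqrt{L_0}\,n^{-0.24})$, and

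$$\sum_{l\in T_\tau}|c_l(\tau)-c_l^\circ|=\tilde{\mathcal O}(L_0n^{-0.24}).\tag{12}$$

*Step 2: Most paths never see much interference.* Define

$$\nu_l=n^{-1/3}+\max|\langle\mathbf q(\theta),\mathbf r_\tau-\mathbf o_l(\tau)\rangle|,$$

where the maximum is over $\tau\le t$ and grid points with offset at most one from $\theta_l$. Decompose

$$\mathbf r_\tau-\mathbf o_l(\tau)=(\mathbf R_\infty-\beta_l\mathbf q_l)-\sum_{l'\in T_\tau\setminus\{l\}}(c_{l'}(\tau)-c_{l'}^\circ)\hat{\mathbf q}_{l'}-\sum_{l'\in T_\tau\setminus\{l\}}c_{l'}^\circ\hat{\mathbf q}_{l'}.$$

The first term contributes $\tilde{\mathcal O}(n^{-1/2})$ to $\nu_l$. The second contributes $\tilde{\mathcal O}(n^{-0.235})$, by (ii) and (12).

For the third term, let $\mathbf b_\tau$ contain the coefficients of $c_{l'}^\circ\hat{\mathbf q}_{l'}$ in the $\mathbf q_{l'}^{ij}$, where $l'$ is the path selected at time $\tau$. The vectors $\mathbf b_\tau$ have disjoint supports and norms $\tilde{\mathcal O}(1)$. The inner product of $\mathbf q_l^{ij}$ with the last sum is entry $(l,i,j)$ of $\mathbf G(\mathbf b_1+\dots+\mathbf b_\tau)$.

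We apply the Rademacher–Menshov argument. Every initial time interval is a disjoint union of dyadic intervals, with at most one of each length. Therefore

$$\sum_{l,i,j}\max_{\tau\le t}\big|[\mathbf G(\mathbf b_1+\dots+\mathbf b_\tau)]_{lij}\big|^2\le(1+\log_2(2L_0))^2\,\|\mathbf G\|_{\rm op}^2\sum_\tau\|\mathbf b_\tau\|^2.$$

This holds for every order of selection. Expanding $\mathbf q(\theta)$ by (ii), we obtain

$$\sum_l\nu_l^2\le L_0n^{-0.46}.\tag{13}$$

*Step 3: Consequences of the greedy rule.* When path $l$ was selected, the chosen point $\theta$ had score at most $\sqrt{x_l}\,|k(\theta,\theta_l)|+\nu_l$. At that time, the grid point nearest to any unselected path $l'$ had score at least $\sqrt{x_{l'}}-\nu_{l'}$. This includes $l'=l$. Using (3), we get

$$\sqrt{x_l}\ge\sqrt{x_{l'}}-\nu_l-\nu_{l'},\qquad\sqrt{x_l}\,\delta_l^2\le C\nu_l.\tag{14}$$

In particular, $|\beta_l|\delta_l=\tilde{\mathcal O}(\sqrt{\nu_l})$. Also, $k(\theta,\theta_l)=1+\mathcal O(\delta_l)$. Thus, for $l\in T_t$, the matrix $\mathbf o_l(t)$ is a combination of the $\mathbf q_l^{ij}$ with coefficient $\ell_1$ norm

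$$\tilde{\mathcal O}\big(\sqrt{\nu_l}+|c_l(t)-c_l^\circ|\big).\tag{15}$$

*Step 4: The residual is close to an ideal residual.* Call a path *good* if $\nu_l\le n^{-0.15}$. By (13), at most $L_0n^{-0.16}$ paths are not good. Let $x$ be the largest $x_l$ among good unselected paths, with $x=0$ if there are none.

An unselected path with $x_l>x$ is not good. By (14), a good selected path with $x_l\le x$ has $\sqrt{x_l}\ge\sqrt x-2n^{-0.15}$. Hence (i) shows that $T_t$ and $\{l:x_l>x\}$ differ in $\tilde{\mathcal O}(L_0n^{-0.15})$ paths.

Now write

$$\mathbf r_t-\mathbf R_x=\sum_l\big(\mathbf o_l(t)-\beta_l\mathbf q_l1_{x_l\le x}\big).$$

Let $d_l$ be the coefficient $\ell_1$ norm of the $l$-th summand in the expansions above. Equations (12), (13), and (15), together with Hölder's inequality, give

$$\sum_ld_l\le L_0n^{-0.11}.\tag{16}$$

By (ii), it follows that

$$|\langle\mathbf q(\theta),\mathbf r_t-\mathbf o_l(t)\rangle|\le n^{-0.1}\qquad\text{for every }l\text{ and every }\theta\in\mathcal N_l.\tag{17}$$

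The same argument applies at every earlier time. Hence $\nu_l\le2n^{-0.1}$ for *all* paths.

For $l\in T_t$, the normal equation $\langle\hat{\mathbf q}_l,\mathbf r_t\rangle=0$ and (17) give $|c_l(t)-c_l^\circ|\le n^{-0.1}$. Therefore $\|\mathbf o_l(t)\|=\tilde{\mathcal O}(n^{-0.05})$ for selected paths, and $\max_ld_l=\tilde{\mathcal O}(1)$.

Apply the second bound in (iv) to $\mathcal A=\{l:d_l>u\}$ and integrate over $0\le u\le\max_ld_l$. With (16), this shows that $\langle\mathbf q(\theta),\mathbf r_t-\mathbf R_x\rangle=o(1)$ for every far $\theta$. Thus every far point has score at most $\sigma(x)+o(1)$.

*Step 5: The next selection.* Fix $x_1\in(x_*,x_0)$. If $x\le x_1$, all far scores are at most $\sqrt{x_1}+o(1)$, which is below the stopping threshold. If $x>x_1$, the path defining $x$ has a grid point with score at least $\sqrt x-o(1)$. This exceeds every far score, because

$$\inf_{x\ge x_1}\big(\sqrt x-\sigma(x)\big)>0.$$

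In either case, no far point is selected.

By (17), points in $\mathcal N_l$ have score $o(1)$ if $l\in T_t$. If $l\notin T_t$, their score is $\sqrt{x_l}\,|k(\theta,\theta_l)|+o(1)$. By (3), a maximizer with score at least $\sqrt{x_0}$ must therefore have offset at most one from an unselected path. This completes the induction.

The same score formula gives the stated bounds on $x_l$ for selected and unselected paths. The bounds on the offsets and coefficients follow from (14) and (17). □

*Theorem 3: Assume (A1)–(A3). For either gain model, any power profile, and any $x_0>x_*$, the scheme of Section III satisfies*

$$V\longrightarrow\mathbb E[g;\,p(U)g>x_0].\tag{18}$$

*Proof:* The profile is bounded away from zero on served cells. Undo the column normalization using (24) in the Appendix. Lemma 4 then shows that each selected term $\alpha_l\mathbf a(\theta_l)$ is estimated with error $o(1)$, uniformly in $l$.

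By Lemma 3(i), terms belonging to different paths have negligible inner products. Hence the squared error of the block estimate, divided by $N/B^2$, is

$$\frac1{L_0}\sum_{l\notin T}g_l+o(1),$$

where the sum includes the inactive paths of the block. By the law of large numbers, this converges in probability to $\mathbb E[g;X\le x_0]$.

The normalized energy $B^2\|\boldsymbol\Pi_b\mathbf H\boldsymbol\Pi_{b'}\|^2/N$ converges to one in probability, and its mean also converges to one. It is therefore uniformly integrable. The truncation in step 4 is inactive with probability tending to one, and it keeps the normalized estimate bounded. So the normalized error converges in expectation as well. The blocks are mutually orthogonal, and averaging over them gives (18). □

## V. Pilot Beam Pattern Design

Theorem 3 reduces the design problem to the choice of a scalar function. We use two profiles.

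The first is constant: $p=\mu\rho/s$ on $[0,s]$. Since $x_*\le1+\rho$, this profile achieves, for Rayleigh gains, any value of $V$ below $s\chi(\mu\rho/(s(1+\rho)))$. Optimizing over $s$ gives

$$\liminf V^\star\ge\bar\chi\big(\mu\rho/(1+\rho)\big).\tag{19}$$

The second is exponential:

$$p(u)=p_0e^{u/\mu}\quad(0\le u\le s),\qquad p_0=\frac{\rho}{e^{s/\mu}-1}.\tag{20}$$

*Lemma 5: For the profile (20), $\sigma^2(x)\le1+x-\mathbb E\min(x,p_0g)$.*

*Proof:* The substitution $du=\mu\,dp/p$ gives

$$\sigma^2(x)-1\le\int_{p_0}^\infty\mathbb E[g;pg\le x]\,dp=\mathbb E(x-p_0g)_+.\qquad\square$$

Combining this lemma with Theorems 1 and 3 gives the main result.

*Theorem 4: Assume the channel model (2) and (A1)–(A3). Fix $\mu,\rho>0$, and allow $\mu L\ln(N/L)$ non-adaptive beam pairs.*

*(a) For equal-magnitude gains,*

$$\lim V^\star=\min\{1,\ \mu\ln(1+\rho)\}.\tag{21}$$

*(b) For Rayleigh gains, every limit point $v$ of $V^\star$ satisfies*

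$$\min\{\mu\ln(1+\rho/3),\ 1-\mu/8\}\le v\le\mu\ln(1+3\rho),\tag{22}$$

$$\bar\chi\big(\mu\rho/(1+\rho)\big)\le v\le\bar\chi(\mu\rho).\tag{23}$$

*Every value below these lower bounds, or below the limit in (21), is achieved by Algorithm 1 with the Kronecker training (5).*

*Proof:* (a) Take any $s\le1$ with $0<s<\mu\ln(1+\rho)$. Then $p_0>1$, and Lemma 5 gives $x_*=1$. Choose $x_0\in(1,p_0)$. Theorem 3 gives $V\to s$, and Theorem 1 gives the converse.

(b) For $0\le y\le1$, we have $y\le\ln(1+2y)$. Taking $y=\rho/(1+\rho)$ turns the first bound in (9) into the upper bound in (22). Equations (9) and (19) give (23).

For the lower bound in (22), take $s=\min\{1,\mu\ln(1+\rho/2)\}$, so that $p_0\ge2$. Since $\mathbb E\min(x,p_0g)=p_0(1-e^{-x/p_0})$, Lemma 5 gives $x_*\le p_0\ln2$. Let $x_0$ decrease to $p_0\ln2$, and use $\mathbb E[g;g\le y]\le y^2/2$. The value in (18) approaches at least

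$$s-\frac{(\ln2)^2}{2}\int_0^se^{-2u/\mu}du\ \ge\ s-\frac\mu8\big(1-e^{-2s/\mu}\big).$$

If $s=1$, this is at least $1-\mu/8$. Otherwise, with $r=\rho/2$, the right side equals

$$\mu\Big[\ln(1+r)-\tfrac18\big(1-(1+r)^{-2}\big)\Big]\ge\mu\ln(1+2r/3).$$

The last inequality is an equality at $r=0$, and the derivative of the difference is $\mu[((1+r)(3+2r))^{-1}-(4(1+r)^3)^{-1}]>0$. □

*Corollary 1: Under the assumptions of Theorem 4, consider Rayleigh gains and take the large-array limit first. If $\rho\to\infty$ with $\mu\ln\rho\to a$, the optimal NMSE tends to $(1-a)_+$. If $\rho\to0$ with $\mu\rho\to a$, it tends to $1-\bar\chi(a)$.*

*Proof:* Apply (22) in the first case and (23) in the second. □

Some consequences are worth noting.

1) For equal-magnitude gains and a target NMSE $D\in(0,1)$, the minimum number of beam pairs is
$$(1+o(1))\,\frac{(1-D)\,L\ln(N/L)}{\ln(1+\rho)}.$$
For Rayleigh gains, it lies between the values of this formula at $3\rho$ and at $\rho/3$, provided that $(1-D)/\ln(1+\rho/3)<8D$. The uncertainty is thus at most 4.8 dB in either direction.

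2) Suppose that the PNR is high and the pilots carry enough information to locate half of the paths. The stronger half of a set of Rayleigh paths holds about 85% of the energy. Corollary 1 shows that only 50% can be learned. This restriction comes from the identity (8).

3) The objective minimized in [1, Lemma 8] depends on the transmit beams only through their Gram matrix. For every profile, the beams (5) of a sector are nearly orthonormal with high probability, and different sectors are orthogonal. That objective therefore does not distinguish the profiles, whereas the NMSE in (18) depends on them.

4) Assumption (A3) is nearly necessary. By Theorem 2, Kronecker training cannot attain (21) when $L=o(\ln N)$.

## VI. Conclusion

We characterized the tradeoff between pilot overhead, PNR, and NMSE for non-adaptive training of large arrays, under (A1)–(A3) and with uniformly distributed off-grid paths. The characterization is exact for equal-magnitude gains. For Rayleigh gains, it is exact in the limits of high and low PNR. In these cases Kronecker training followed by OMP is asymptotically optimal, provided that the transmit power is suitably distributed over angle.

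The exact Rayleigh tradeoff at intermediate PNR remains open. Our results are asymptotic, with slowly decaying error terms, and we make no numerical claim for small arrays. Adaptive beams, clustered angle distributions, and a fixed RF codebook are not covered.

## Appendix: Proof of Lemma 3

*Preliminary estimates.* Summation by parts gives

$$|\mathbf a_{\rm R}(\phi')^H\mathbf a_{\rm R}^{(i)}(\phi)|\le C/d$$

when $\phi$ and $\phi'$ are $d$ beamwidths apart, uniformly in $i$. The same holds at the transmitter. Hence these inner products are negligible when $d\ge\Delta$. Likewise, a steering vector at least $\Delta$ beamwidths inside a cell has negligible energy on the DFT vectors outside that cell.

Before normalization, the columns in (5) have squared norms $K_{\rm R}$ and $\bar pK_{\rm T}$, up to negligible relative errors. Gaussian tail bounds therefore give, outside an event of probability $e^{-10n}$,

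$$\frac{\sqrt{\bar pK_{\rm R}K_{\rm T}}}{m}\,\mathbf W_b^H\mathbf a(\theta)\mathbf F_{b'}=\frac{\sqrt{p(j/n)}}{m}\,\boldsymbol\Gamma_{\rm R}^H\mathbf a(\theta)\boldsymbol\Gamma_{\rm T}+\text{negligible}\tag{24}$$

for any fixed such interior point $\theta$ with transmit cell $j$. Since $m/n\to\infty$, the norm of $m^{-1}\boldsymbol\Gamma_{\rm R}^H\mathbf a(\theta)\boldsymbol\Gamma_{\rm T}$ is $1+o(1)$ outside an event of the same probability. These probabilities allow a union bound over $\mathcal G$.

We also use a coupling. Suppose that polynomially many jointly Gaussian variables are divided into groups, with negligible covariances between groups. They can be coupled to independent groups with the same marginal laws, with negligible errors outside an event of probability $e^{-10n}$. This follows from the inequality $\|\boldsymbol\Sigma_1^{1/2}-\boldsymbol\Sigma_2^{1/2}\|_{\rm op}\le\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_2\|_{\rm op}^{1/2}$ for covariance matrices.

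*Proof of (i).* The number of paths in the block is binomial with mean $L_0$. With probability tending to one, it is at most $2L_0$ and all their $g_l$ are at most $(\ln n)^2$. The separation statement fails with probability at most $n^C\Delta e^{-n/3}$.

The Dirichlet kernel bound gives

$$\int_{\phi\notin\text{sector }b}\|\boldsymbol\Pi_b\mathbf a_{\rm R}(\phi)\|^2d\phi\le\frac{C\ln K_{\rm R}}{BK_{\rm R}},\qquad\int\|\boldsymbol\Pi_b\mathbf a_{\rm R}(\phi)\|^2d\phi\le\frac CB.$$

The gains are independent and centered. Hence the paths outside the block contribute expected energy at most

$$CL_0\big(K_{\rm R}^{-1}\ln K_{\rm R}+K_{\rm T}^{-1}\ln K_{\rm T}\big)$$

to $\boldsymbol\Pi_b\mathbf h\boldsymbol\Pi_{b'}$. This is negligible. So is their contribution to the measurements, since the beams are independent of the channel. With (24), we obtain

$$\mathbf R_x=\mathbf Z_{bb'}/\sqrt n+\sum_{l:x_l\le x}\beta_l\mathbf q_l+\text{negligible}.\tag{25}$$

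The density of $X$ is bounded, and $p$ is Lipschitz on $[0,s]$. A path of the block therefore has $x_l\in\mathcal I$ with probability at most $C|\mathcal I|+\tilde{\mathcal O}(1/n)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives the interval bound in (i).

The law of large numbers and monotonicity in $x$ also give

$$\sup_x\Big|\frac1{L_0}\sum_{l:x_l\le x}x_l-\mathbb E[X;X\le x]\Big|\to0\tag{26}$$

in probability. We condition on path parameters having these properties.

*Proof of (ii) and (iv).* Fix $\theta\in\mathcal G$. Call an active path *exceptional* if it is less than $\Delta$ beamwidths from $\theta$ in some coordinate. There are at most two exceptional paths. If $\theta\in\mathcal N_l$, only $l$ is exceptional.

For all other paths, the coupling allows us to write

$$\langle\mathbf q(\theta),\mathbf q_l^{ij}\rangle=\xi_l^i\zeta_l^j/m$$

up to negligible errors. The variables $\xi_l^i$ and $\zeta_l^j$ are circular complex Gaussians of variance at most one. The two families are independent, and each is independent over $l$.

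Remove the exceptional paths from (25) and condition on the $\xi_l^0$. The inner product of what remains with $\mathbf q(\theta)$ is Gaussian, with variance

$$\frac1n+\frac1{m^2}\sum_{l:x_l\le x}x_l|\xi_l^0|^2,$$

where the sum omits the exceptional paths. By Bernstein's inequality, outside an event of probability $e^{-10n}$ the sum exceeds its mean by at most $\tilde{\mathcal O}(\sqrt{nL_0}+n)=o(L_0)$. Equations (4) and (26) then bound the variance by $(\sigma^2(x)+o(1))/n$.

The squared modulus of a circular Gaussian exceeds $n+\sqrt n$ times its variance with probability $e^{-n-\sqrt n}$. There are at most $n^Ce^n$ grid points and $2L_0+1$ distinct matrices $\mathbf R_x$. A union bound therefore gives $\sigma(x)+o(1)$ for the nonexceptional contribution.

The sets $\mathcal N_l$ contain only polynomially many points. For those points, the same argument gives $\tilde{\mathcal O}(n^{-1/2})$, and Gaussian tail bounds give $|\xi_{l'}^i\zeta_{l'}^j|=\tilde{\mathcal O}(1)$. Concentration of Gaussian inner products in dimension $m\ge n$ gives the first estimate in (ii).

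The last assertion of (ii) follows from

$$\mathbf a_{\rm R}(\phi+t/N_{\rm R})=\sum_{i\ge0}\frac{(-2\pi\mathrm it)^i}{i!}\,\mathbf a_{\rm R}^{(i)}(\phi)$$

and its transmit counterpart. For $|t|\le1$, the terms with $i\ge J$ are negligible. Normalization contributes a factor $1+\tilde{\mathcal O}(n^{-1/2})$.

For a set $\mathcal A$ of nonexceptional paths, $\mathbb E\exp(\frac12\sum_{\mathcal A}|\xi_l^i|^2)\le2^{|\mathcal A|}$. A union bound over grid points, sets, and indices gives

$$\sum_{l\in\mathcal A}\big(|\xi_l^i|^2+|\zeta_l^j|^2\big)\le C(n+|\mathcal A|\ln n).$$

Since $n/m=\mathcal O(n^{-\gamma/2})$, this proves the second bound in (iv) for nonexceptional paths.

It remains to treat an exceptional path when $\theta$ is far. Its inner product is a product of a receive factor and a transmit factor. Outside an event of probability $e^{-10n}$, both factors are bounded. In the coordinate where the distance exceeds $n$ beamwidths, the factor is at most $C(1/n+\sqrt{n/m})=\mathcal O(n^{-\gamma/4})$. Adding these at most two terms proves (iv).

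*Proof of (iii).* By the coupling, we may take the families $(\mathbf q_l^{ij})_{i,j}$ to be independent over $l$. An entry of $\mathbf G^2$ is

$$\sum_{k\notin\{l,l'\}}\ \sum_{i'',j''}\langle\mathbf q_l^{ij},\mathbf q_k^{i''j''}\rangle\langle\mathbf q_k^{i''j''},\mathbf q_{l'}^{i'j'}\rangle.$$

Condition on the families of $l$ and $l'$. Outside an event of negligible probability, their norms are bounded and, if $l\ne l'$, their mutual inner products are $\tilde{\mathcal O}(1/m)$.

The summands indexed by $k$ are then independent. For every fixed $r$, each has $L^r$ norm $\mathcal O(J^2/m^2)$. Each has mean of modulus at most $J^2|\langle\mathbf q_l^{ij},\mathbf q_{l'}^{i'j'}\rangle|/m^2$.

Rosenthal's inequality, with $r$ arbitrarily large, bounds all entries simultaneously. They are $\tilde{\mathcal O}(\sqrt{L_0}/m^2)$ when $l\ne l'$, and $\tilde{\mathcal O}(L_0/m^2)$ when $l=l'$. Since $\mathbf G$ is Hermitian, bounding the row sums of $\mathbf G^2$ gives

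$$\|\mathbf G\|_{\rm op}^2=\tilde{\mathcal O}(L_0^{3/2}/m^2)=\tilde{\mathcal O}(n^{-(1-\gamma)/2}).$$

As $\gamma\le1/100$, this proves (iii). □
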